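# Tractability Results for Preference Aggregation over Acyclic $m$CP-nets: Finding Majority Optimums with a Bounded Number of Agendas

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences represented by CP-nets can be aggregated by sequential or by global voting. Sequential voting is fast and asks each agent one question per feature, but it needs a topological order, or *agenda*, common to all the nets. Global voting needs no common agenda. However, Lukasiewicz and Malizia proved that recognizing its Condorcet winner, the *majority optimum*, is $\Pi_2^P$-hard already for three agents.

We show that the majority optimum can nevertheless be found efficiently when it exists and few agendas are needed. Consider $m$ agents with acyclic CP-nets over $n$ binary features, given with a division into $k$ groups that each share an agenda. We give a deterministic rule that always returns a Pareto optimal outcome, and returns the majority optimum if there is one. It does not decide whether there is one. Its running time is $m^{O(k)}$ times a polynomial in the input size. This is polynomial for every fixed $k$, and fixed-parameter tractable in $m$ on all acyclic profiles. For every $k$, the rule reads only $O(nm^2)$ rows of each agent's tables, however large these are.

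Whether or not an optimum exists, the same method computes a lottery such that, in expectation, no outcome is preferred to its result by more than a $1/2+\varepsilon$ share of the agents. This takes time $(1/\varepsilon)^{O(k)}$ times a polynomial. Both algorithms extend to multi-valued features. We also prove two lower bounds. Under the Exponential Time Hypothesis, finding the optimum needs time exponential in $m$. Finding an outcome that is merely majority undominated can need exponentially many questions, even with four agents and two agendas.

## 1 Introduction

Many collective decisions studied in artificial intelligence, such as group configuration and multiple referenda, fix the values of several interdependent features. The number of outcomes is then exponential, so preferences have to be stated compactly. In a *CP-net* [3], an agent ranks the values of each feature conditionally on the values of its parent features. A profile of $m$ such nets is an *$m$CP-net* [21].

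There are two main ways of aggregating such a profile. In *sequential voting* [15, 17], the features are decided one at a time. The agents can answer the questions if one order of the features, which we call an agenda, is topological for all their nets. This restriction is known as $\mathcal O$-legality. For binary features, it guarantees that sequential majority voting elects the Condorcet winner whenever there is one. In *global voting*, complete outcomes are compared, and no restriction of this kind is needed. The Condorcet winner of global voting is called the majority optimum.

**Example 1.1.** Three agents decide which of three projects to build, and agent $i$ is the promoter of project $i$. Each agent prefers that the other two projects are rejected, and wants her own to be built exactly when both are. Her own project must therefore come last on her agenda, so no two agents share an agenda.

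The agents' best outcomes are $100$, $010$, and $001$, but the majority optimum is $000$. Indeed, if exactly one project is built, then two agents prefer to cancel it. If more are built, then every agent improves by cancelling first her own project and then the others. ◁

Lukasiewicz and Malizia [19] analyzed the complexity of global voting over acyclic binary nets. Recognizing a majority optimum and deciding its existence are $\Pi_2^P$-hard with three agents. Deciding the existence of a *majority optimal* (that is, majority undominated) outcome is $\Sigma_2^P$-hard with six. Global voting is also usually described as collecting the nets in full, whereas sequential voting reads one table row per feature. It thus appears that giving up $\mathcal O$-legality is expensive in both computation and communication.

These hardness results apply to algorithms that certify a winner or report that there is none. A Condorcet-consistent voting rule has to do neither. It must always elect an outcome, and this must be the majority optimum when one exists. We show that this task is much easier.

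**Contributions.** We consider profiles whose agents are divided into $k$ groups, each with its own agenda. The case $k=1$ is $\mathcal O$-legality, and $k=m$ covers all acyclic profiles. Our algorithms place no bound on indegrees, on the number of paths, or on domain sizes.

Our main result (Theorem 5.6) is a Condorcet-consistent and Pareto optimal rule that runs in polynomial time for every fixed $k$, with any number of agents. It performs no dominance test, and it asks only the kind of question asked in sequential voting. For binary features and fixed $m$, it asks only a constant factor more questions than sequential voting does.

For profiles without a winner, we compute approximately majority optimal lotteries (Theorem 5.5). The table summarizes the results for $n$ binary features, omitting polynomial factors in running times. A ballot is one question put to one group.

| Task | Time | Ballots |
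|---|---|---|
| Pareto optimal improvement of an outcome (in the sense of Theorem 4.1) | polynomial | at most $n$ per group |
| Finding the majority optimum, if it exists | $m^{O(k)}$; not $2^{o(m)}$ under ETH | $O(nm^2)$ per group |
| Drawing from an $\varepsilon$-majority optimal lottery | $(1/\varepsilon)^{O(k)}$ | $O(n/\varepsilon^2)$ per group |
| Finding a majority optimal outcome, if one exists | | at least $2^{n-2}-1$ for deterministic protocols, with $m=4$ and $k=2$ |

The method runs one sequential election per group, with backtracking. Each group has a probability distribution over outcomes, and it is questioned only about partial outcomes of noticeable probability. In each round, one outcome is elected against all $k$ distributions, which are then updated. A potential argument bounds the number of questions, and the shape of the explored trees makes each election tractable.

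**Organization of the paper.** Section 2 fixes the terminology. Section 3 treats two basic tasks on agendas. Sections 4 and 5 deal with Pareto and majority voting, respectively. Section 6 discusses related work, and Section 7 concludes. One proof is sketched in the body and given in full in Appendix A.

## 2 Preliminaries

### 2.1 CP-nets and $m$CP-nets

There are $n\ge1$ features, each with a finite domain of at least two values. An *outcome* $\alpha$ gives each feature $F$ a value $\alpha[F]$. We write $\Omega$ for the set of outcomes and put $L=\lceil\log_2|\Omega|\rceil$. Thus $L\ge n$, with equality for binary features.

A *CP-net* $N$ consists of a directed graph on the features and a table for each feature $F$. The table has one row for each assignment to the parents of $F$, containing a strict total order on the values of $F$. An *improving flip* replaces the value of one feature by a better one, according to the row selected by the current values of its parents. We write $\beta\succ_N\alpha$ if a nonempty sequence of improving flips leads from $\alpha$ to $\beta$. All nets in this paper are acyclic.

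An *$m$CP-net* $\mathcal M=\langle N_1,\dots,N_m\rangle$ is a list of CP-nets over the same features and domains. Its size, with the tables written explicitly, is $\|\mathcal M\|$. Let $S(\beta,\alpha)=\{i\mid\beta\succ_{N_i}\alpha\}$. Following [19, 21]:

- $\beta$ *Pareto dominates* $\alpha$ if $|S(\beta,\alpha)|=m$;
- $\beta$ *majority dominates* $\alpha$ if $|S(\beta,\alpha)|>m/2$.

In either scheme, an outcome is *optimal* if no outcome dominates it, and *optimum* if it dominates every other outcome.

A *lottery* is a probability distribution $p$ on $\Omega$. It is *$\varepsilon$-majority optimal* if
$$\mathbb E_{\alpha\sim p}\,|S(\beta,\alpha)|\le(1/2+\varepsilon)\,m\qquad\text{for every }\beta\in\Omega .$$
A lottery concentrated on one outcome is $0$-majority optimal exactly when that outcome is majority optimal.

### 2.2 Agendas and ballots

An *agenda* is a linear order of the features. It is *legal* for a net if every feature comes after its parents.

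A *$k$-agenda profile* is an $m$CP-net together with a partition of the agents into nonempty groups $G_1,\dots,G_k$ and agendas $O_1,\dots,O_k$, where $O_j$ is legal for all nets in $G_j$. The groups and agendas are part of the input. Every acyclic $m$CP-net can be made into an $m$-agenda profile by topologically sorting each net.

A *prefix* of group $j$ is an assignment to an initial segment of $O_j$. We identify it with the set of outcomes that extend it. It is *complete* if it assigns all features. The *children* of an incomplete prefix are its extensions by a value of the next feature.

In a *ballot* at an incomplete prefix $u$, each agent of the group reports the row that $u$ selects in her table for the next feature. A *protocol* knows the features, domains, groups, and agendas, and it learns about the tables only through ballots. Sequential voting is a protocol for $k=1$ that holds $n$ ballots.

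### 2.3 Computational complexity

Throughout, $\mathrm{poly}$ denotes a polynomial whose degree is an absolute constant. A task is *fixed-parameter tractable* in $m$ if it can be solved in time $f(m)\,\mathrm{poly}(\|\mathcal M\|)$ for a computable function $f$.

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, satisfiability of 3CNF formulas with $v$ variables cannot be decided in time $O(2^{cv})$. By the sparsification lemma [12], ETH implies the same statement, with another constant $c_0>0$, when $v$ is replaced by the total number of variables and clauses.

## 3 Basic tasks on agendas

In this section, we first show how to compare outcomes without testing dominance. We then solve a search problem that involves all $k$ agendas at once.

### 3.1 Preliminaries

Let $i\in G_j$ and $\alpha\ne\beta$, and let $F$ be the first feature in $O_j$ on which the two outcomes differ. They select the same row in agent $i$'s table for $F$. We write $\beta>_i\alpha$ if this row ranks $\beta[F]$ above $\alpha[F]$.

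The relation $>_i$ is a strict total order, since it is the order of the leaves in the tree of prefixes when the children of each prefix are sorted by the corresponding row. We call it the *lexicographic ranking* of agent $i$. This way of completing a CP-net goes back to [3].

Let $\sigma_i(\beta,\alpha)$ be $1$, $0$, or $-1$ according as $\beta>_i\alpha$, $\beta=\alpha$, or $\alpha>_i\beta$. With $\lambda_j=|G_j|/m$, define the *margins*
$$\Delta_j(\beta,\alpha)=\frac1{|G_j|}\sum_{i\in G_j}\sigma_i(\beta,\alpha),\qquad \Delta(\beta,\alpha)=\sum_{j=1}^k\lambda_j\Delta_j(\beta,\alpha).$$
They are antisymmetric and lie in $[-1,1]$. An outcome $\gamma$ is a *lexicographic winner* if $\Delta(\gamma,\beta)>0$ for all $\beta\neq\gamma$. There is at most one such outcome, and its margin over every other outcome is at least $1/m$.

The next lemma relates margins to global voting.

**Lemma 3.1.** *In a $k$-agenda profile:*

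1. *if $\beta\succ_{N_i}\alpha$, then $\beta>_i\alpha$;*
2. *$|S(\beta,\alpha)|\le\frac m2\,(1+\Delta(\beta,\alpha))$ for all outcomes $\alpha,\beta$;*
3. *a majority optimum is a lexicographic winner.*

*Proof.* Each improving flip of $N_i$ moves upward in $>_i$, so (1) follows by transitivity. If $\beta\ne\alpha$, then exactly $\frac m2(1+\Delta(\beta,\alpha))$ agents have $\beta>_i\alpha$. Together with (1) and $S(\alpha,\alpha)=\varnothing$, this gives (2), which implies (3). ∎

### 3.2 Complexity of comb intersection

A *comb* for group $j$ is given by an outcome $\theta$, its *spine*, and a set of *exits*, which are pairs $(F,a)$ with $a\ne\theta[F]$. An outcome $\alpha$ belongs to the comb if $\alpha\neq\theta$ and $(F,\alpha[F])$ is an exit, where $F$ is the first feature in $O_j$ on which $\alpha$ and $\theta$ differ.

> *Problem:* COMB-INTERSECTION
> *Instance:* Agendas $O_1,\dots,O_k$, and for each $j$ a comb for group $j$ with spine $\theta_j$.
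> *Task:* Find an outcome that belongs to all the combs, or report that there is none.

Trying all combinations of exits can take $n^k$ steps. The following theorem avoids this.

**Theorem 3.2.** *COMB-INTERSECTION can be solved in time $2^k$ times a polynomial in the size of the instance.*

*Proof.* We use a recursive procedure that looks for a solution extending a partial assignment $\pi$, which is initially empty.

For each group $j$, look for the first feature $F$ in $O_j$ that is unassigned or has $\pi[F]\ne\theta_j[F]$. If $F$ exists and is unassigned, then $j$ *waits at* $F$. Otherwise $j$ is *decided*: either all completions of $\pi$ belong to its comb, or none does. In the latter case, the call fails. A decided group remains decided when $\pi$ is extended.

Call a feature $F$ at which some group waits *free* if there is a value $a$ such that $(F,a)$ is an exit for every group waiting at $F$. There are two cases.

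(a) Every feature at which a group waits is free. We give all these features such values, complete the assignment arbitrarily, and return it. For a group waiting at $F$, the features before $F$ were already assigned and agree with its spine. Hence, the result belongs to its comb.

(b) Some group waits at a feature $F$ that is not free. Let $a_1,\dots,a_r$ be the distinct values $\theta_j[F]$ of the groups waiting at $F$. A solution extending $\pi$ must give $F$ one of these values, since otherwise its value would be a common exit for these groups. We recurse on each of the $r$ values.

In each branch of (b), at least $r-1$ waiting groups become decided. Since $r\,2^{w-(r-1)}\le2^w$, induction on the number of unassigned features shows that a call with $w$ waiting groups has at most $2^w$ leaves in its recursion tree. The depth is at most $n$, and each call does a polynomial amount of work. ∎

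## 4 Pareto voting on $m$CP-nets

Recognizing Pareto optimal outcomes is co-NP-hard with two agents [19]. Here we show that any outcome can still be replaced by a Pareto optimal one that does at least as well in every lexicographic comparison. The argument is related to the efficiency of picking sequences in fair division [4].

**Theorem 4.1.** *Given a $k$-agenda profile and an outcome $\alpha$, one can compute a Pareto optimal outcome $\alpha^+$ such that either $\alpha^+=\alpha$, or $\alpha^+>_i\alpha$ for all agents $i$. This takes polynomial time and at most $n$ ballots per group. In particular, $\Delta(\beta,\alpha^+)\le\Delta(\beta,\alpha)$ for every $\beta$.*

*Proof.* We assign the features in steps. An agent *waits at* the first unassigned feature of her agenda, and the earlier features determine her ranking of its values. A value $a$ is *admissible* for $F$ if some agent waits at $F$ and no value is ranked above $a$ by all the agents waiting at $F$. There are three phases.

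1. While $\alpha[F]$ is admissible for some unassigned feature $F$, give $F$ this value. If all features get assigned, return $\alpha^+=\alpha$.
2. Otherwise, for each feature $F$ at which someone waits, some value is ranked above $\alpha[F]$ by all the agents waiting there. Among such values, take the best one for one of these agents. It is admissible by transitivity. Assign all the chosen values in a single step.
3. While features remain unassigned, let any agent give her best value to the feature at which she waits. This value is admissible too.

If phase 2 is reached, then each agent sees the first difference between $\alpha^+$ and $\alpha$ at the feature where she was waiting in that phase. Hence, $\alpha^+>_i\alpha$ for all $i$. The inequality on margins follows from the transitivity of each $>_i$.

Now let $\beta\ne\alpha^+$. Consider the earliest step in which some feature $F$ receives a value other than $\beta[F]$. For each agent waiting at $F$ just before this step, $\beta$ and $\alpha^+$ agree on all the features preceding $F$ in her agenda. By admissibility, one such agent $i$ ranks $\alpha^+[F]$ above $\beta[F]$. Thus $\alpha^+>_i\beta$, and $\beta\not\succ_{N_i}\alpha^+$ by Lemma 3.1. So $\alpha^+$ is Pareto optimal.

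Finally, every ballot is held at an incomplete prefix of $\alpha^+$, and each group has $n$ of these. ∎

## 5 Majority voting on $m$CP-nets

We first describe a protocol and analyze its accuracy, its number of ballots, and its running time. We then apply it to majority optimality and to majority optimums, and prove a lower bound for each.

### 5.1 Preliminaries

Fix a $k$-agenda profile and an integer $q\ge8$, and let
$$\delta=1/q,\qquad T=Lq^2 .$$
For each group $j$, the protocol keeps a positive weight on every outcome. All weights are initially $1$. Let $\mu_j$ be the distribution proportional to the current weights, and let $\mu_j(u)$ be the total mass of a prefix $u$. The distributions of different groups need not agree.

A prefix $u$ of group $j$ is *heavy* if it is incomplete and $\mu_j(u)>\delta$. The empty prefix is heavy, and so is every prefix of a heavy prefix. A *cell* is a non-heavy child of a heavy prefix. Heavy prefixes and cells change with $\mu_j$. We use three properties.

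- The cells partition $\Omega$, because the cell of an outcome is its shortest non-heavy prefix.
- An incomplete cell has mass at most $\delta$.
- If $u\ne v$ are cells, then $\Delta_j(\beta,\alpha)$ is the same for all $\beta\in u$ and $\alpha\in v$. It is determined by the ballot at the longest common prefix of $u$ and $v$, which is heavy.

We denote this common margin by $\Delta_j(u,v)$, and put $\Delta_j(u,u)=0$. A function on cells is also regarded as a function on outcomes.

**The protocol.** For $t=1,\dots,T$, carry out the following steps.

1. *Ballots.* In each group, hold a ballot at every heavy prefix that has not had one before, taking shorter prefixes first.
2. *Scores.* For each cell $u$ of each group $j$, compute
$$s_j(u)=\sum_{\text{cells }v}\mu_j(v)\,\Delta_j(u,v),$$
and let $r_j(u)$ be $s_j(u)$ rounded down to a multiple of $\delta$.
3. *Election.* Choose an outcome $\alpha_t$ that maximizes $R(\alpha)=\sum_j\lambda_jr_j(\alpha)$.
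4. *Update.* Let $v_j$ be the cell of group $j$ containing $\alpha_t$. Put $b_j(u)=1$ if $u=v_j$ and $v_j$ is incomplete, and $b_j(u)=0$ otherwise. Multiply group $j$'s weight of every outcome in a cell $u$ by $1+\delta g_j(u)$, where
$$g_j(u)=\Delta_j(u,v_j)+b_j(u)-r_j(u).$$

The first term of $g_j$ rewards the cells that beat the elected outcome. The second covers the comparisons inside its own cell, which the scores do not resolve. The third compensates for the disagreement among the $k$ distributions. Since $|\Delta_j(u,v_j)+b_j(u)|\le1$ and $|r_j(u)|\le1$, we have $|g_j|\le2$, and the weights stay positive.

The first lemma shows that no outcome has a large average margin over the elected ones.

**Lemma 5.1.** *For every outcome $\beta$,*
$$\frac1T\sum_{t=1}^T\Delta(\beta,\alpha_t)<7\delta .$$

*Proof.* Fix $\beta$ and a round $t$. Let $\bar g_j=\sum_u\mu_j(u)g_j(u)$, where $u$ ranges over the cells. By antisymmetry,
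$$\sum_u\mu_j(u)\Delta_j(u,v_j)=-s_j(v_j)\le-r_j(\alpha_t)\qquad\text{and}\qquad\sum_u\mu_j(u)s_j(u)=0 .$$
The second identity gives $\sum_u\mu_j(u)r_j(u)\ge-\delta$. Moreover, $\sum_u\mu_j(u)b_j(u)\le\delta$. Therefore,
$$\bar g_j\le-r_j(\alpha_t)+2\delta. \tag{1}$$

We also have
$$g_j(\beta)\ge\Delta_j(\beta,\alpha_t)-r_j(\beta). \tag{2}$$
Indeed, equality holds if $\beta\notin v_j$. It also holds if $\beta\in v_j$ and $v_j$ is complete, since then $\beta=\alpha_t$. In the remaining case, $b_j(\beta)=1\ge\Delta_j(\beta,\alpha_t)$.

Combining (1) and (2) with the choice of $\alpha_t$, we obtain
$$\sum_j\lambda_j\bigl(g_j(\beta)-\bar g_j\bigr)\ \ge\ \Delta(\beta,\alpha_t)+R(\alpha_t)-R(\beta)-2\delta\ \ge\ \Delta(\beta,\alpha_t)-2\delta. \tag{3}$$

Consider the potential $\Phi=\sum_j\lambda_j\ln\mu_j(\beta)$, where $\mu_j(\beta)$ is the mass of the single outcome $\beta$. The update multiplies $\mu_j(\beta)$ by $(1+\delta g_j(\beta))/(1+\delta\bar g_j)$. For $|z|\le1/2$, we have $z-z^2\le\ln(1+z)\le z$. By (3), the change of $\Phi$ in this round is therefore at least
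$$\delta\sum_j\lambda_j\bigl(g_j(\beta)-\bar g_j\bigr)-4\delta^2\ \ge\ \delta\bigl(\Delta(\beta,\alpha_t)-6\delta\bigr).$$

Initially $\Phi=-\ln|\Omega|>-L$, and always $\Phi\le0$. Summing over the rounds shows that the average margin is less than $6\delta+L/(\delta T)=7\delta$. ∎

A single round can have many heavy prefixes. The next lemma shows that, on average, only a constant number of them are new.

**Lemma 5.2.** *Each group holds at most $33T$ ballots.*

*Proof.* Fix a group $j$. Call a prefix *explored* once its ballot has been held. A *leaf* is an unexplored prefix whose proper prefixes are all explored. The leaves partition $\Omega$, and each ballot replaces a leaf by its children.

After step 1, no leaf is heavy, so every leaf lies inside a cell. The update factor is therefore constant on each leaf. By induction, the weights are always constant on each leaf.

In the first round, $\mu_j$ is uniform, so the heavy prefixes form whole levels of the tree of prefixes. The last such level has fewer than $q$ members, and each level is at least twice as large as the preceding one. Hence, this round has fewer than $2q$ ballots.

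For the later rounds, let $Q$ be the sum of $\mu_j(u)^2$ over the incomplete leaves $u$. After step 1 of any round, these leaves have mass at most $\delta$, and so $Q\le\delta$. Step 4 multiplies each mass by at most $(1+2\delta)/(1-2\delta)$. As $\delta\le1/8$, it increases $Q$ by at most
$$\delta\left(\frac{(1+2\delta)^2}{(1-2\delta)^2}-1\right)=\frac{8\delta^2}{(1-2\delta)^2}\le16\delta^2 .$$

A ballot splits an incomplete leaf of mass greater than $\delta$ into at least two parts of equal mass. It thus decreases $Q$ by more than $\delta^2/2$. Since $Q\ge0$, the number of ballots after the first round is at most
$$\frac{\delta+16\delta^2T}{\delta^2/2}=2q+32T .$$
The total is at most $4q+32T\le33T$. ∎

It remains to implement the election. For this, we cover the outcomes by a few combs of constant score.

**Lemma 5.3.** *The protocol can be run deterministically in time $(10q^2)^k\,\mathrm{poly}(\|\mathcal M\|,q)$.*

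*Proof.* We store one weight for each leaf in the proof of Lemma 5.2. There are polynomially many leaves. Each weight is a product of at most $T$ rationals in $[3/4,5/4]$ whose denominators divide $q^2|G_j|$, so it has polynomial length. Hence, steps 1, 2, and 4 can be performed exactly in polynomial time.

For step 3, fix a group $j$. Call a heavy prefix *terminal* if it has no heavy child. Terminal prefixes are pairwise disjoint, so there are fewer than $q$ of them. For each, choose two different children and extend both to outcomes. These fewer than $2q$ outcomes are our spines.

We claim that, for each cell $v$ with parent $u$, some spine lies in $u\setminus v$. Take a terminal prefix $u'$ extending $u$. If $u'=u$, then one of its two chosen children differs from $v$. Otherwise, $u'$ extends a heavy child of $u$, and this child is not $v$. This proves the claim.

For a spine $\theta$ and a multiple $\rho\in[-1,1]$ of $\delta$, define a comb $K_j(\theta,\rho)$ with spine $\theta$ as follows. For $a\ne\theta[F]$, consider the prefix that agrees with $\theta$ before $F$ and ends by giving $F$ the value $a$. The pair $(F,a)$ is an exit if this prefix is a cell with $r_j$-value $\rho$.

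Thus $r_j$ equals $\rho$ throughout $K_j(\theta,\rho)$. By the claim, these combs cover all cells, and hence all outcomes. Their number is at most $2q(2q+1)\le5q^2$.

We apply Theorem 3.2 to each of the at most $(5q^2)^k$ choices of one comb $K_j(\theta_j,\rho_j)$ per group. On their intersection, $R$ is the constant $\sum_j\lambda_j\rho_j$, and every outcome lies in one such intersection. A member of a nonempty intersection with the largest constant therefore maximizes $R$. ∎

### 5.2 Majority optimality

Majority optimal outcomes need not exist [19]. We first show that, even when one exists, a protocol may be unable to find it quickly. The proof hides it among copies of the four-agent Condorcet cycle used in [19].

**Theorem 5.4.** *Let $n\ge3$. Consider $2$-agenda profiles with four agents and $n$ binary features that have exactly one majority optimal outcome. Every deterministic protocol that finds this outcome needs at least $2^{n-2}-1$ ballots in the worst case.*

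*Proof.* The features are a block $X$ of $n-2$ features and two more features $A$ and $B$. Agents 1 and 3 use the agenda $X,A,B$, while agents 2 and 4 use $X,B,A$. On the features in $X$, agents 1 and 2 always prefer $0$, and agents 3 and 4 always prefer $1$.

There is a hidden assignment $x^*$ to $X$. If $X=x^*$, then all agents prefer $A=0$ and $B=0$. Otherwise:

- agent 1 prefers $A=0$, agent 3 prefers $A=1$, and both prefer $B=A$;
- agent 2 prefers $B=1$, agent 4 prefers $B=0$, and both prefer $A=1-B$.

For $X\neq x^*$, consider the cycle $00,01,11,10,00$ of values of $AB$. Each entry is preferred to the next by three agents, so no such outcome is majority optimal. For $X=x^*$, everyone prefers $AB=00$ to the other three values.

Starting from $(x^*,0,0)$, agents 1 and 2 cannot raise a feature in $X$, and agents 3 and 4 cannot lower one. Hence, no outcome with another value of $X$ is preferred to it by three agents. So $(x^*,0,0)$ is the only majority optimal outcome.

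Ballots on $X$ do not depend on $x^*$. A ballot on $A$ or $B$ reveals only whether one particular assignment equals $x^*$. After fewer than $2^{n-2}-1$ negative answers, at least two choices of $x^*$ remain possible. ∎

Allowing a lottery and a small error removes both the nonexistence and the exponential number of ballots.

> *Problem:* FIND-MAJORITY-OPTIMAL-LOTTERY
> *Instance:* A $k$-agenda profile $\mathcal M$, and $\varepsilon\in\{1/2,1/3,\dots\}$.
> *Task:* Compute an $\varepsilon$-majority optimal lottery.

**Theorem 5.5.** *FIND-MAJORITY-OPTIMAL-LOTTERY can be solved deterministically in time $(13/\varepsilon)^{2k}\,\mathrm{poly}(\|\mathcal M\|,1/\varepsilon)$. The lottery is uniform on a list of $O(L/\varepsilon^2)$ Pareto optimal outcomes, possibly with repetitions. One outcome can be drawn from it with $O(L/\varepsilon^2)$ ballots per group.*

*Proof.* Run the protocol with $q=4/\varepsilon$, and take the list $\alpha_1^+,\dots,\alpha_T^+$ given by Theorem 4.1. By that theorem and Lemmas 3.1 and 5.1, every outcome $\beta$ satisfies
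$$\frac1T\sum_t\frac{|S(\beta,\alpha_t^+)|}{m}\ \le\ \frac12+\frac1{2T}\sum_t\Delta(\beta,\alpha_t)\ <\ \frac12+\frac{7\varepsilon}8 .$$
The time bound follows from Lemma 5.3.

To draw one outcome, run the protocol, choose $t$ uniformly, and compute only $\alpha_t^+$. By Lemma 5.2, this takes at most $33T+n$ ballots per group. ∎

### 5.3 Majority optimums

We now turn to the task of a Condorcet-consistent rule.

> *Problem:* FIND-MAJORITY-OPTIMUM
> *Instance:* A $k$-agenda profile $\mathcal M$.
> *Task:* Output an outcome, which must be the majority optimum if $\mathcal M$ has one.

The following theorem is our main result.

**Theorem 5.6.** *FIND-MAJORITY-OPTIMUM can be solved deterministically in time $(45m)^{2k}\,\mathrm{poly}(\|\mathcal M\|)$, with $O(Lm^2)$ ballots per group. The output is always Pareto optimal, and it is the lexicographic winner whenever there is one.*

*Proof.* Run the protocol with $q=14m$. Let $\alpha$ be a most frequent outcome among $\alpha_1,\dots,\alpha_T$, and output $\alpha^+$. Pareto optimality and the resource bounds follow from Theorem 4.1 and Lemmas 5.2 and 5.3, since $10q^2\le(45m)^2$.

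Suppose that $\gamma$ is a lexicographic winner, and let $f$ be the fraction of rounds with $\alpha_t\ne\gamma$. By Lemma 5.1,
$$\frac fm\ \le\ \frac1T\sum_t\Delta(\gamma,\alpha_t)\ <\ \frac7{14m}.$$
So $f<1/2$, and hence $\alpha=\gamma$. No outcome is above $\gamma$ in all the lexicographic rankings, so $\alpha^+=\gamma$ as well. By Lemma 3.1, this applies in particular to a majority optimum. ∎

For $k=1$, binary features, and odd $m$, the result of sequential majority voting is a lexicographic winner. Indeed, at its first difference from any other outcome, a majority prefers its value. Our rule therefore extends sequential majority voting to arbitrary acyclic profiles.

The linear dependence on $n$ in the number of ballots cannot be improved. A single agent with an edgeless binary net has $2^n$ possible optimums, and each ballot reveals one bit.

Taking $k=m$ removes every assumption about shared agendas.

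**Corollary 5.7.** *On the class of all acyclic $m$CP-nets, the majority optimum can be found, whenever it exists, in time $(45m)^{2m}\,\mathrm{poly}(\|\mathcal M\|)$, using $O(Lm^2)$ table rows of each agent. In particular, this task is fixed-parameter tractable in $m$.*

If the lexicographic rankings are the agents' actual preferences, as in [16], then existence can be decided too.

**Corollary 5.8.** *Whether a $k$-agenda profile has a lexicographic winner can be decided in time $(45m)^{2k}\,\mathrm{poly}(\|\mathcal M\|)$.*

*Proof.* It suffices to test the output $\gamma$ of Theorem 5.6. On outcomes $\beta\ne\gamma$, the margin $\Delta_j(\gamma,\beta)$ takes at most $m+1$ values. It depends only on the first differing feature in $O_j$ and on its value in $\beta$. Hence, each of its level sets is a comb with spine $\gamma$. At most $(m+1)^k$ applications of Theorem 3.2 therefore compute $\min_{\beta\ne\gamma}\Delta(\gamma,\beta)$. ∎

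We now show that an exponential dependence on $m$ is necessary in Corollary 5.7 under ETH. The reduction has two stages. The first encodes satisfiability in a lexicographic winner, using exactly-one constraints in the style of Schaefer [22] and cancelling pairs of voters in the style of McGarvey [20].

**Lemma 5.9.** *From a 3CNF formula $\phi$ with $s$ variables and clauses in total, one can construct in polynomial time a binary $m$-agenda profile with $m=O(s)$ agents, indegree at most two, and a distinguished feature $Z$. The profile has a lexicographic winner $\gamma$, and $\gamma[Z]=1$ if and only if $\phi$ is satisfiable.*

*Proof.* Write $\phi$ as a circuit with $O(s)$ NOT gates and binary AND gates. For a set $C$ of features, the constraint $\mathrm{One}(C)$ says that exactly one of them has value $1$.

Each input or gate $a$ gets features $a$ and $a'$, with the constraint $\mathrm{One}(a,a')$. A gate $g=\neg a$ gets the constraint $\mathrm{One}(g,a)$. A gate $g=a\wedge b$ gets new features $p_{00},p_{01},p_{10}$ and the constraints
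$$\mathrm{One}(p_{10},g,a'),\quad\mathrm{One}(p_{01},g,b'),\quad\mathrm{One}(p_{00},p_{01},a),\quad\mathrm{One}(p_{00},p_{10},b).$$
Writing $p_{11}$ for $g$, these hold exactly when $p_{ab}=1$ and the other three $p$-features are $0$. Hence, the *solutions*, that is, the outcomes satisfying all the constraints, correspond to the evaluations of the circuit. Let $Z$ be the feature of the output gate.

For a set $A$ of features, a feature $F\notin A$, and a bit $z$, we define a pair of agents $P(A,F,z)$. They use the same agenda, which begins with $A$ and then $F$. One prefers $1$ for every feature and the other prefers $0$, except that both prefer $F=z$ when all features in $A$ are $0$.

The votes of this pair on two outcomes cancel, unless both outcomes are $0$ on $A$ and they differ on $F$. In that case, both votes go to the outcome with $F=z$.

For each constraint $\mathrm{One}(C)$ and each $F\in C$, include one pair $P(\varnothing,F,0)$ and two pairs $P(C\setminus\{F\},F,1)$. Let $\alpha$ be a solution, and let $\beta$ be any outcome with $h$ ones in $C$. The pairs of the first kind contribute $2(h-1)$ to $\sum_i\sigma_i(\alpha,\beta)$. Those of the second kind contribute $4$ if $h=0$, and nothing otherwise. The agents of this constraint thus contribute $0$ if $\beta$ satisfies it, and at least $2$ if it does not.

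Finally, add one agent whose agenda begins with $Z$ and who prefers $1$ for every feature. Let $\gamma$ be her lexicographically best solution. Then $\sum_i\sigma_i(\gamma,\beta)$ equals $1$ for every other solution $\beta$, and it is at least $2-1$ for every non-solution. So $\gamma$ is a lexicographic winner, and $\gamma[Z]=1$ exactly when $\phi$ is satisfiable.

There are $O(s)$ constraints, with at most $18$ agents each, and no feature has more than two parents. ∎

A lexicographic winner need not be a majority optimum, because a CP-net can leave outcomes incomparable. The second stage repairs this without adding agents.

**Lemma 5.10.** *From a binary $m$-agenda profile of indegree at most two, one can construct in polynomial time an acyclic binary $m$CP-net of indegree at most five, with the same agents and additional features. If the given profile has a lexicographic winner $\gamma$, then the new one has a majority optimum that extends $\gamma$.*

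*Proof (sketch).* For each agent, we add features that record the parities of the initial segments of her agenda. A favorable flip makes one parity bit incorrect. While it is incorrect, her preference on the next feature is reversed. This allows that feature to take either value, and the incorrect bit can then be moved one position forward. In this way, her lexicographic preferences for $\gamma$ are realized by improving flips. The details are in Appendix A. ∎

Combining the two lemmas gives the lower bound.

**Theorem 5.11.** *Under ETH, there is a constant $c>0$ such that no algorithm finds the majority optimum in time $2^{cm}\,\mathrm{poly}(\|\mathcal M\|)$. This holds even for acyclic binary $m$CP-nets of indegree at most five that are promised to have one.*

*Proof.* Lemmas 5.9 and 5.10 turn $\phi$ into such an $m$CP-net of polynomial size, with $m\le Cs$ for an absolute constant $C$. The value of $Z$ in its majority optimum decides whether $\phi$ is satisfiable. For $c=c_0/(2C)$, with $c_0$ as in Section 2.3, an algorithm with the stated running time would contradict ETH. ∎

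Under ETH, the exponent in the bound $2^{O(m\log m)}$ of Corollary 5.7 is thus optimal up to a factor $O(\log m)$.

## 6 Related work

### 6.1 Global and sequential voting

Sequential voting under $\mathcal O$-legality was developed by Lang [15] and by Lang and Xia [17]. Approaches that go beyond this restriction include voting jointly on blocks of dependent features [1], and aggregating only the comparisons between neighboring outcomes [6, 23]. The latter leads to local Condorcet winners, whose existence is NP-complete to decide [6].

Global voting over $m$CP-nets was introduced by Rossi, Venable, and Walsh [21]. Li, Vo, and Kowalczyk [18] compute its majority winners with SAT solvers. The closest work to ours is that of Lukasiewicz and Malizia [19], whose definitions we use. Their hardness results for deciding and verifying are unaffected by our algorithms. We know of no earlier Condorcet-consistent rule with a polynomial running time on all acyclic profiles of three agents, or on all profiles with two agendas.

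### 6.2 Other compact representations

Lang, Mengin, and Xia [16] study the complexity of several voting rules for conditionally lexicographic preferences. The rankings $>_i$ are such preferences, with an unconditional order of importance. Gilboa, Goldberg, Koutsoupias, and Nisan [10] place the existence of a Condorcet winner in the class $\mathrm S_2^P$ when the voters are given by utility circuits. This general bound gives neither polynomial time nor few questions.

### 6.3 Lotteries and multiplicative weights

Lemma 5.1 says that the elected outcomes form an approximate *maximal lottery* [8, 14] of the lexicographic rankings. Charikar, Ramakrishnan, and Wang [5] prove that approximate maximal lotteries with support $O(1/\varepsilon^2)$ always exist, by sampling from an exact one. They also evaluate outcomes by their rank relative to a distribution, as our scores do. Their argument does not provide an algorithm for exponentially many outcomes.

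The logarithmic potential in Lemma 5.1 is the standard analysis of multiplicative weights [2, 9]. Solving large comparison games through optimization appears in [11]. Working with iterates that need not be feasible, as our $k$ separate distributions are, appears in [13]. Backtracking in a search tree at constant overhead is familiar from noisy search [7]. The ingredients specific to this paper are the update that coordinates different agendas, the amortized bound on ballots, and the reduction of each election to comb intersection.

## 7 Conclusion

We have shown that $\mathcal O$-legality is not needed for efficient Condorcet-consistent voting over acyclic CP-nets. Polynomial time is retained for any fixed number of given agendas. Polynomial communication is retained for all acyclic profiles, even when the tables are exponentially large. With three agents, finding an existing majority optimum thus takes polynomial time, although recognizing one is $\Pi_2^P$-hard.

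Several questions remain open. One is whether the running time can be reduced to $2^{O(m)}$ or to $f(k)$ times a polynomial. Another is whether the factor $m^2$ in the number of ballots is necessary. Finally, we have assumed truthful answers, and the strategic properties of the protocol remain to be studied.

## Appendix A. Detailed proofs

**Proof of Lemma 5.10.** For each agent $i$, let $X^i_1,\dots,X^i_n$ be the original features in the order of her agenda. Let $p^i_h$ be her preferred value of $X^i_h$, which is a function of at most two earlier features. We add binary features $Y^i_1,\dots,Y^i_n$. With the conventions $Y^i_0=0$ and $e^i_0=0$, define the *error bits*
$$e^i_h=Y^i_h\oplus X^i_h\oplus Y^i_{h-1}\qquad(1\le h\le n).$$

The new net of agent $i$ has the following tables:

- the preferred value of $X^i_h$ is $p^i_h\oplus e^i_{h-1}$;
- for every agent $\ell$, including $i$, the preferred value of $Y^\ell_h$ is $X^\ell_h\oplus Y^\ell_{h-1}$.

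A legal agenda is $X^i_1,Y^i_1,\dots,X^i_n,Y^i_n$, followed by the other agents' $Y$-features in increasing order of $h$. So the net is acyclic. Its indegree is at most five, and its size is polynomial.

For an original outcome $\alpha$, let $\alpha^*$ be its unique extension in which all error bits of all agents are $0$. To *update* a feature means to give it its preferred value, which is either an improving flip or no change. In every agent's net, updating the $Y$-features in increasing order of $h$ leads from any extension of $\alpha$ to $\alpha^*$.

**Property A.1.** *If $\alpha>_i\beta$ in the original profile, then improving flips in agent $i$'s new net lead from $\beta^*$ to $\alpha^*$.*

*Proof.* We omit the superscript $i$. Say that an outcome is at *stage $h$* if it agrees with $\alpha$ on $X_1,\dots,X_h$, and has $e_1=\dots=e_{h-1}=0$ and $e_h=1$.

Let $X_h$ be the first feature on which $\alpha$ and $\beta$ differ. In $\beta^*$, we have $e_{h-1}=0$. Since $\alpha>_i\beta$, flipping $X_h$ to $\alpha[X_h]$ is improving. This flip makes $e_h=1$, so it reaches stage $h$.

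Now consider any outcome at a stage $h<n$, and let $p$ be the value of $p_{h+1}$ determined by $\alpha[X_1],\dots,\alpha[X_h]$. Since $e_h=1$, updating $X_{h+1}$ gives it the value $1-p$. After this update, there are two cases.

(1) Suppose that $\alpha[X_{h+1}]=1-p$. Update $Y_{h+1}$, so that $e_{h+1}=0$. Then flip $Y_h$, which is improving because $e_h=1$. This gives $e_h=0$ and $e_{h+1}=1$.

(2) Suppose that $\alpha[X_{h+1}]=p$. First flip $Y_h$, so that $e_h=0$. Then update $Y_{h+1}$, so that $e_{h+1}=0$. The preferred value of $X_{h+1}$ is now $p$, and flipping it to this value gives $e_{h+1}=1$.

Neither case changes $X_1,\dots,X_h$ or $e_1,\dots,e_{h-1}$, so both reach stage $h+1$. By induction, we reach stage $n$, which is an extension of $\alpha$. Updating all the $Y$-features then gives $\alpha^*$. ∎

Let $\gamma$ be the lexicographic winner. Let $\zeta\ne\gamma^*$ be an outcome of the new profile, and let $\beta$ be its restriction to the original features. Every agent can reach $\beta^*$ from $\zeta$ by updates.

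If $\beta=\gamma$, then every agent prefers $\gamma^*$ to $\zeta$. Otherwise, more than half of the agents have $\gamma>_i\beta$, and by Property A.1, each of them prefers $\gamma^*$ to $\zeta$. Hence, $\gamma^*$ is the majority optimum. ∎
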